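# Exactness of Graph-Cut Phase Unwrapping for Convex Potentials via Threshold Counting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graph-cut phase unwrapping lowers an energy by repeatedly adding a binary image to the current wrap counts. Bioucas-Dias and Valadão proved that, for convex potentials of pairwise differences, an image that no such move improves is a global minimizer. We give a one-paragraph proof of this theorem, valid on any finite graph. The proof counts the thresholds between two integers and uses one fact about convexity: among consecutive increments of a convex function, the first is the smallest. It needs no exchange inequality, chain of intermediate images, or extremal choice. The inequality it establishes is known. We show that this inequality also gives, in a few lines, the known iteration bound for convex potentials.**

***Index Terms*—Convex potentials, discrete convexity, energy minimization, graph cuts, level sets, phase unwrapping (PU).**

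## I. Introduction

Interferometric and magnetic resonance instruments observe a phase $\phi$ only through its remainder $\psi$ modulo $2\pi$, so that

$$\phi=\psi+2\pi k \tag{1}$$

with an unknown integer $k$ at each pixel. Phase unwrapping (PU) estimates these integers. The PUMA algorithm of Bioucas-Dias and Valadão [1] does so by minimizing an energy $E$, adding the best binary image at each step. Its correctness for convex potentials rests on the main theorem of that paper [1, Th. 1]: if $E(\mathbf v)<E(\mathbf u)$, then $E(\mathbf u+\boldsymbol\delta)<E(\mathbf u)$ for some binary image $\boldsymbol\delta$.

The elementary proofs of this theorem that we know fall into three classes: telescoping, exchange, and superadditivity.

Telescoping is the method of [1], which builds on Flynn [2] and on Dias and Leitão [3]. The two images are joined by a chain of intermediate images, and each pixel difference is shown to be monotone along the chain. A four-point convexity inequality then carries each step of the chain back to $\mathbf u$.

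Exchange proofs come from discrete convex analysis, where the theorem is a case of the optimality criterion for L-convex functions [4, Ch. 7] (see [5] for a recent extension). The shortest proof we know is of this kind; a version is given by Murota and Shioura [6, Sec. 2.1]. For the present energy, one first establishes

$$E(\mathbf u+\boldsymbol\delta)+E(\mathbf v-\boldsymbol\delta)\le E(\mathbf u)+E(\mathbf v) \tag{2}$$

where $\boldsymbol\delta$ marks the pixels at which $\mathbf v-\mathbf u$ is largest. One then chooses the better image $\mathbf v$ as close to $\mathbf u$ as possible and argues that $\mathbf v-\boldsymbol\delta$, being closer still, has larger energy than $\mathbf v$.

Superadditivity proofs come from integer programming. They decompose $\mathbf v-\mathbf u$ into sign-compatible moves and apply a lemma on the increments of separable convex functions along such sums [7], [8, Lemma 3.7]. Kobayashi, Murota, and Weismantel [9] develop this approach for L-convex functions.

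The number of iterations is usually bounded by a second argument. The one in [1, Lemma 1] follows Darbon [10] and uses a further exchange. Tight and exact bounds for more general energies are given in [11], [12], and [6].

### A. Contributions

We prove [1, Th. 1] by thresholding $\mathbf v-\mathbf u$ at every level, applying each resulting binary image directly to $\mathbf u$, and computing the total change of energy. This takes a single calculation on one pair of pixels. In the proofs above, a calculation on one pair of pixels supplies a lemma for a further argument; here it is the whole proof. We then obtain [1, Lemma 1] from the same inequality, by observing that all its terms but one are nonnegative. Neither proof uses a cited result.

The contribution lies in the proofs. The inequality that we verify, (5) below, is implicit in the appendix of [1] and is a case of the superadditivity in [7]–[9]. These are the closest earlier works, and our argument can be read as what remains of theirs once one notices that all nonzero summands on a pair of pixels are equal. Counting thresholds is also a classical idea. It underlies the discrete coarea formula for total variation [13], [14] and the Lovász extension of a cut function [15]. We have not seen the iteration bound derived from (5). Unlike the proofs in [4]–[6], ours is confined to sums of functions of pairwise differences, a class that contains the energies of [1].

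## II. Problem Formulation

Let $\mathcal S$ be a finite nonempty set of pixels and $\mathcal C$ a set of ordered pairs of pixels, called *cliques*. An *image* is an element of $\mathbb Z^{\mathcal S}$, and $\mathcal B=\{0,1\}^{\mathcal S}$ is the set of binary images. Consider the energy

$$E(\mathbf k)=\sum_{(i,j)\in\mathcal C}f_{ij}(k_i-k_j) \tag{3}$$

with $f_{ij}:\mathbb Z\to\mathbb R$. Adding a constant to an image does not change $E$. A function $f:\mathbb Z\to\mathbb R$ is *convex* if its increments $f(x+1)-f(x)$ are nondecreasing in $x$.

The energy of [1] is the case in which $\mathcal C$ lists the horizontal and vertical neighbors of a grid and

$$f_{ij}(x)=w_{ij}\,V(2\pi x+\psi_i-\psi_j). \tag{4}$$

Here $V$ is the clique potential and $w_{ij}\ge0$ is a discontinuity or quality weight. If $V$ is convex, so is every $f_{ij}$.

Given images $\mathbf u$ and $\mathbf v$, write $\mathbf d=\mathbf v-\mathbf u$. For each $s\in\mathbb Z$, define the *layer* $\boldsymbol\delta^s\in\mathcal B$ by

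$$\delta_i^s=\begin{cases}1,& d_i>s\\ 0,& d_i\le s.\end{cases}$$

A layer is constant unless $\min_i d_i\le s<\max_i d_i$. The sums over $s$ below therefore have finitely many nonzero terms.

## III. Minimization by Binary Moves: Convex Potentials

We first state the optimality theorem, then the iteration bound, and finally check which potentials are covered.

### A. From Local to Global Optimality

*Theorem 1:* Let every $f_{ij}$ be convex. For all images $\mathbf u$ and $\mathbf v$,

$$\sum_{s\in\mathbb Z}\big[E(\mathbf u+\boldsymbol\delta^s)-E(\mathbf u)\big]\le E(\mathbf v)-E(\mathbf u). \tag{5}$$

In particular, if $E(\mathbf v)<E(\mathbf u)$, then $E(\mathbf u+\boldsymbol\delta)<E(\mathbf u)$ for some $\boldsymbol\delta\in\mathcal B$.

*Proof:* Given in the Appendix.

With the choice (4), the last assertion is [1, Th. 1]. As in that theorem, the potential need not be symmetric or differentiable, and $E$ need not attain a minimum.

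### B. Convergence Analysis

For an integer $t\ge0$, let $\mathcal D_t=\{0,1,\dots,t\}^{\mathcal S}$. The following statement contains [1, Lemma 1].

*Lemma 1:* Let every $f_{ij}$ be convex, and let $\mathbf u$ minimize $E$ on $\mathcal D_t$. Then every minimizer of $E$ on $\mathbf u+\mathcal B$ minimizes $E$ on $\mathcal D_{t+1}$.

*Proof:* Given in the Appendix.

PUMA starts from $\mathbf k^0=\mathbf 0$ and takes for $\mathbf k^{t+1}$ any minimizer of $E$ on $\mathbf k^t+\mathcal B$. It stops at the first of these *binary optimizations* that fails to lower the energy.

*Corollary 1:* Let every $f_{ij}$ be convex, and suppose that $E$ attains its minimum. Let $K$ be the least positive integer such that $\mathcal D_{K-1}$ contains a global minimizer. Then PUMA returns a global minimizer after exactly $K$ binary optimizations.

*Proof:* Given in the Appendix.

The implementation of each step is the one in [1]. A sum of pairwise functions $g$ of binary variables, each satisfying $g(0,0)+g(1,1)\le g(0,1)+g(1,0)$, can be minimized by one minimum cut [16]. For (3), this condition reads $2f_{ij}(a)\le f_{ij}(a-1)+f_{ij}(a+1)$ with $a=k_i^t-k_j^t$, and it holds by convexity. Thus Corollary 1 gives the cost of $K$ max-flow computations stated in [1].

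### C. Clique Potentials

Proposition 1 of [1] extends the theorem to potentials $V=C\circ(P+L)$, with $C$ convex, $P$ of period $2\pi$, and $L(y)=\alpha y$. These are already covered by Theorem 1. Indeed, for real $y$ and integer $x$,

$$V(2\pi x+y)=C\big(2\pi\alpha x+P(y)+\alpha y\big)$$

which is convex in $x$. The classical $L^p$ criterion with $p\ge1$ is the case $C=|\cdot|^p$, $\alpha=1$, and $P=-\mathcal W$, where $\mathcal W$ is reduction modulo $2\pi$ to $[-\pi,\pi)$.

## IV. Nonconvex Potentials

The proof of Theorem 1 uses convexity only through chords that start at the current difference $u_i-u_j$. It therefore proves the following.

*Proposition 1:* Let the $f_{ij}$ be arbitrary and fix $\mathbf u$. Suppose that every clique satisfies, with $a=u_i-u_j$,

$$m\,[f_{ij}(a+\sigma)-f_{ij}(a)]\le f_{ij}(a+\sigma m)-f_{ij}(a) \tag{6}$$

for $\sigma=\pm1$ and all integers $m\ge0$. Then the conclusions of Theorem 1 hold for this $\mathbf u$ and every $\mathbf v$.

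*Proof:* Given in the Appendix.

This shows that the proof does not use the exchange inequality (2) in disguise. Take two pixels and one clique, with $f(2)=4$ and $f(x)=|x|$ for $x\ne2$. Condition (6) holds at $\mathbf u=(0,0)$. For $\mathbf v=(3,0)$ and $\boldsymbol\delta=(1,0)$, however,

$$E(\mathbf u+\boldsymbol\delta)=1>0=E(\mathbf u),\qquad E(\mathbf v-\boldsymbol\delta)=4>3=E(\mathbf v).$$

So (2) fails, as do its ordinal form [6, Lemma 2.1] and the step comparison [1, (29)], while the counting proof still applies.

## V. Concluding Remarks

For convex potentials of pairwise differences, both the exactness of PUMA and its iteration count follow from (5), and (5) follows from counting thresholds. Table I compares what each proof of the optimality theorem requires when it is written out for the energy (3).

**Table I.** Ingredients of the proofs, apart from summation over cliques.

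| Proof | Convexity fact used | Other steps |
|---|---|---|
| Telescoping [1] | Four-point inequality | Normalize $\mathbf v$, build a chain, prove monotonicity, telescope |
| Exchange [6] | Four-point inequality | Derive (2), choose a nearest better image, argue from that choice |
| Superadditivity [7]–[9] | Superadditivity for arbitrary summands of one sign | Decompose $\mathbf v-\mathbf u$, check sign compatibility |
| This paper | The first increment is the smallest | Count the thresholds between two integers |

## Appendix

*Proof of Theorem 1:* Fix a clique $(i,j)$ and put $f=f_{ij}$, $a=u_i-u_j$, and $m=d_i-d_j$. We may assume $m\ge0$, since reversing the clique replaces $f(x)$ by the convex function $f(-x)$. Adding $\boldsymbol\delta^s$ to $\mathbf u$ changes the difference $a$ to $a+1$ for the $m$ thresholds $d_j\le s<d_i$, and leaves it unchanged for all others. The contributions of this clique to the two sides of (5) are therefore the two sides of

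$$m\,[f(a+1)-f(a)]\le f(a+m)-f(a). \tag{7}$$

This inequality holds because its right side is a sum of $m$ increments of $f$, each at least $f(a+1)-f(a)$. Summing over cliques gives (5). If the right side of (5) is negative, so is some term on the left. ■

*Proof of Lemma 1:* Take any $\mathbf v\in\mathcal D_{t+1}$ and consider the layers of $\mathbf v-\mathbf u$.

- If $s\ge1$, then $\mathbf u+\boldsymbol\delta^s\in\mathcal D_t$, because every raised pixel has $u_i+1\le v_i-1\le t$.
- If $s\le-1$, then $\mathbf u+\boldsymbol\delta^s-\mathbf 1\in\mathcal D_t$, because every lowered pixel has $u_i-1\ge v_i\ge0$. Here $\mathbf 1$ is the all-ones image, so this image has the same energy as $\mathbf u+\boldsymbol\delta^s$.

Since $\mathbf u$ minimizes $E$ on $\mathcal D_t$, all terms of (5) with $s\neq0$ are nonnegative. Dropping them leaves $E(\mathbf u+\boldsymbol\delta^0)\le E(\mathbf v)$. As $\mathbf v$ was arbitrary and $\mathbf u+\mathcal B\subseteq\mathcal D_{t+1}$, the lemma follows. ■

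*Proof of Corollary 1:* The integer $K$ exists because a minimizer can be made nonnegative by adding a constant. Since $\mathcal D_0=\{\mathbf 0\}$, Lemma 1 shows inductively that $\mathbf k^t$ minimizes $E$ on $\mathcal D_t$. Hence $\mathbf k^{K-1}$ is a global minimizer and no earlier iterate is. By Theorem 1, each of the first $K-1$ binary optimizations lowers the energy. The $K$th does not. ■

*Proof of Proposition 1:* The proof of Theorem 1 uses convexity only to obtain (7). That inequality is (6) with $\sigma=1$, or with $\sigma=-1$ if the clique was reversed. ■
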